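# Anderson Acceleration at the Optimal Rate, up to the Optimal Level of Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On affine maps, Anderson acceleration (AA) is a Krylov method. We determine how much nonlinearity this behaviour can withstand. Let $F=G+\xi$ be a $\rho$-contraction, with $G$ linear, possibly nonsymmetric, and $\xi$ an $\alpha$-Lipschitz map. We give a damped, restarted Anderson method that needs no problem parameter and uses one evaluation per step. If $\alpha\le(1-\rho)/700$, its iteration count is within an absolute constant of the optimal count for *linear* problems with the same spectral enclosure. For symmetric $G$, the explicit accelerated bounds for constrained AA reach this order only when $\alpha$ is exponentially small in $(1-\rho)^{-1/2}$. Our threshold is sharp up to a constant: for symmetric positive semidefinite $G$, the complexity of span methods at high accuracy $\varepsilon$ is of order $\frac{\sqrt{\alpha+1-\rho}}{1-\rho}\log\frac1\varepsilon$. The proof identifies the nonlinear run with an exact GMRES run in a larger space. The perturbation caused by $\xi$ has a Hilbert–Schmidt norm that does not grow with the number of steps.

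**Key words.** Anderson acceleration, Krylov methods, backward error, Green functions, oracle complexity

**AMS subject classifications.** 65B05, 65H10, 65F10, 90C25

## 1. Introduction

Consider the equation $x_*=F(x_*)$, where $F$ is a contraction of a real Hilbert space $\mathcal H$. Anderson acceleration [1] replaces the iteration $x_{k+1}=F(x_k)$ by

$$x_{k+1}=\sum_{j=0}^k c^k_jF(x_j),\qquad \sum_{j=0}^kc_j^k=1,\tag{1.1}$$

with weights computed from past residuals. On affine maps, this adapts to the spectrum without being told anything about it. On nonlinear maps, large weights amplify the deviation from linearity.

Barré, Taylor and d'Aspremont [2] quantified this conflict for a symmetric linear map plus an $\alpha$-Lipschitz one. They extrapolate from fixed point iterates with weights of $\ell_1$ norm at most $C$. At depth $k$, the residual is multiplied by at most $\tilde\rho(C)+3C\alpha k$, where $\tilde\rho(C)$ is the value of a constrained Chebyshev problem. Their explicit values of Chebyshev order require $C$ to be exponential in $k$. At the natural depth $k\asymp(1-\rho)^{-1/2}$, these values are therefore informative only for exponentially small $\alpha$.

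They ask whether symmetry can be dropped, and whether one can do better by not separating the linear and nonlinear parts. We answer both questions for a damped method of the form (1.1), with bounds that are optimal up to absolute constants.

### 1.1. Preliminaries

**Notations.** Throughout, $\rho\in[\frac12,1[$, $\delta=1-\rho$ and $r(x)=F(x)-x$. For a $\rho$-Lipschitz $F$,

$$\delta\|x-x_*\|\le\|r(x)\|\le2\|x-x_*\|.$$

The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $\mathbf e_0,\mathbf e_1,\dots$ are coordinate vectors. Spectra, resolvents and numerical ranges refer to complexified operators. For a compact $W\subset\mathbb C$, $g_W$ is the Green function of the unbounded component of $\mathbb C\setminus W$, with pole at infinity, extended by zero.

**Assumption 1.1.** *$F$ is $\rho$-Lipschitz and $F=G+\xi$, where $G$ is linear with $\|G\|\le\rho$ and $\xi$ is $\alpha$-Lipschitz.*

**Assumption 1.2.** *$W\subset\mathbb C$ is compact, connected and symmetric about the real axis, with $[0,\frac12]\subset W\subset\{|z|\le\rho\}$, and*

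$$\|(z-G)^{-1}\|\le 1/\operatorname{dist}(z,W)\quad\text{for all }z\notin W.$$

We write $\gamma=g_W(1)$. The factor $e^{-\gamma}$ is the best asymptotic rate of polynomial methods on $W$.

**Remark 1.3.** The resolvent bound holds if $W$ contains the numerical range of $G$. It also holds if $G$ is normal and $W$ contains its spectrum.

- The setting of [2] is $0\preceq G\preceq\rho I$. Here $W=[0,\rho]$ and $\gamma=\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\ge2\sqrt\delta$.
- For a centred ellipse with real semi-axis $\rho$ and imaginary semi-axis $b\le\rho$, one has $\gamma\asymp\delta/(b+\sqrt\delta)$.

---

**Algorithm 1.1** Damped Anderson Acceleration

**Input:** operator $F$, initial point $x_0\ne x_*$, tolerance $\varepsilon\in]0,1[$.

Set $\tau_0=\|r(x_0)\|/5$. **For** $k=0,1,\dots$:

1. Evaluate $r_k=r(x_k)$ and form $M=[\langle r_i,r_j\rangle]_{i,j\le k}+\operatorname{diag}(\tau_0^2,\dots,\tau_k^2)$.
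2. Set $v_k=(\mathbf 1^TM^{-1}\mathbf 1)^{-1/2}$ and $\bar c^k=v_k^2M^{-1}\mathbf 1$.
3. If $v_k\le\varepsilon\|r_0\|$, **output** $x_e=\sum_j\bar c^k_jx_j$.
4. Set $a^k=\pm M^{-1}\mathbf e_k/(\mathbf e_k^TM^{-1}\mathbf e_k)^{1/2}$, with the sign that makes $\mathbf 1^Ta^k\ge0$.
5. Set $c^k=h_k\big(a^k+\frac{\bar c^k}{8(k+1)v_k}\big)$, where $h_k>0$ is chosen so that $\mathbf 1^Tc^k=1$.
6. Set $x_{k+1}=\sum_jc_j^kF(x_j)$ and $\tau_{k+1}=h_k/5$.

---

The vector $\bar c^k$ contains the usual regularized Anderson weights. It minimizes $\|\sum_jc_jr_j\|^2+\sum_j\tau_j^2c_j^2$ subject to $\mathbf 1^Tc=1$, with optimal value $v_k^2$. The vector $a^k$ gives Galerkin weights, as in minimal polynomial extrapolation [6]. Adding a small multiple of $\bar c^k$ prevents breakdown.

The *restarted method* runs Algorithm 1.1 with $\varepsilon=\frac14$ and feeds each output back as the next input. It has no parameters.

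### 1.2. Related work

For affine maps, AA is essentially GMRES, and its type-I variant is a Galerkin method [23]. Bounds for linear GMRES in terms of the numerical range and of pseudospectra are classical [3, 22].

For nonlinear maps, Toth and Kelley [21] prove local convergence at essentially the fixed point rate, assuming bounded weights. Regularized extrapolation is analysed in [18, 19], and in [4] for nonsymmetric operators. As in [2], the nonlinearity enters as an additive error. Wei et al. [24] bound restarted AA by a Krylov term plus a quadratic remainder, in a neighbourhood that is not quantified. Lerman and Zhang [13] characterize when windowed AA beats the factor $\|G\|$, and give a local nonlinear version with capped weights. Without stabilization, AA can diverge on smooth contractions [16]. Diagonal damping of the Gram matrix goes back to Hamilton and Pulay [11].

Two other families of methods tolerate perturbations by using more information. Inexact Chebyshev iterations [9] need the spectral set. Newton–Krylov methods [5] freeze a Jacobian, so they need derivatives, or difference quotients at a scale on which $\xi$ is almost affine. Assumption 1.1 provides no such scale.

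Several ideas in our proofs have precedents.

- Greenbaum [10] interpreted a perturbed Lanczos run as an exact run for a larger matrix.
- Nevanlinna [15] studied Krylov methods under compact perturbations through the growth of resolvents.
- Lemma 4.1 is a Hilbert–Schmidt refinement of the residual estimate of [8].
- The link between residual decrease and the conditioning of residual bases, used in Appendix B, appears in [12].

### 1.3. Contributions

(i) We show that damped AA on a nonlinear map is exactly GMRES for a linear operator on a larger space (Proposition 2.1). For Algorithm 1.1, the part of this operator due to $\xi$ stays small however many steps are taken (Lemma 4.1 and Theorem 4.2).

(ii) We deduce that the restarted method halves the residual every $O(1/\gamma)$ evaluations whenever $\alpha\le\delta/700$ (Corollary 4.3). The constant is absolute, and the bound holds simultaneously for all sets $W$ satisfying Assumption 1.2. The usual least-squares weights achieve the same rate under a stronger, but still polynomial, condition on $\alpha$ (Proposition 4.6).

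(iii) We show that neither the rate nor the threshold can be improved beyond constants. We also determine the complexity of span methods on the class of [2] above the threshold (Section 5).

To our knowledge, no Anderson method was previously known to retain the Krylov rate for $\alpha$ of order $1-\rho$, even for symmetric $G$.

## 2. An Exact Linear Model

This section applies to any sequence of the form (1.1) and any positive numbers $\tau_j$. Let Assumption 1.1 hold, and put

$$u_j=x_j-x_*,\qquad\xi_j=\xi(x_j)-\xi(x_*),\qquad\text{so that}\quad r_j=(G-I)u_j+\xi_j.$$

We work in $\hat{\mathcal H}=\mathcal H\oplus\ell_2$, and $\Pi$ denotes the first component. The *lifted residuals* $\hat r_j=(r_j,\tau_j\mathbf e_j)$ are linearly independent, and their Gram matrix is $M$.

Let $\mathcal K_k$ and $\mathcal A_k$ be the linear and affine hulls of $\hat r_0,\dots,\hat r_k$. The point of $\mathcal A_k$ closest to the origin is $s_k=\sum_j\bar c_j^k\hat r_j$, of norm $v_k>0$. We also write $\sigma_k=\sum_jc_j^k\hat r_j$.

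Fix $k$ and suppose that $\sigma_0,\dots,\sigma_{k-1}$ are linearly independent. Define three operators on $\hat{\mathcal H}$ by

$$\hat G(y,w)=(Gy,0),\qquad N(y,w)=\Big(\sum_{j\le k}\frac{w_j}{\tau_j}\xi_j,\;0\Big),\qquad B\sigma_j=(0,\tau_{j+1}\mathbf e_{j+1})\quad(j<k),$$

with $B=0$ on the orthogonal complement of these $\sigma_j$. Then $N^2=N\hat G=\hat GB=0$, and

$$\nu_k^2:=\|N\|_{HS}^2=\sum_{j\le k}\|\xi_j\|^2/\tau_j^2.$$

Since $\hat G$ and $N$ act on orthogonal components, $\|\hat G-N\|\le(\rho^2+\nu_k^2)^{1/2}$. Finally, set $T=\hat G-N+B+NB$. Equivalently,

$$I-T=(I+N)(I-\hat G)(I-B).\tag{2.1}$$

**Proposition 2.1.** *We have $T\sigma_j=\hat r_{j+1}$ for $j<k$, and*

$$\mathcal A_j=\{p(T)\hat r_0:\ p\in\mathbb R[X],\ \deg p\le j,\ p(1)=1\}\qquad(j\le k).$$

*In particular, $s_0,\dots,s_k$ are the GMRES residuals of $I-T$ started from $\hat r_0$.*

*Proof.* By (1.1), $u_{j+1}=\sum_ic_i^j(Gu_i+\xi_i)$. Multiplying by $G-I$ gives, for $j\le k$,

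$$r_{j+1}-\xi_{j+1}=(G-I)u_{j+1}=\sum_ic_i^j(Gr_i-\xi_i)=\Pi(\hat G-N)\sigma_j.\tag{2.2}$$

For $j<k$ we have $(B+NB)\sigma_j=(\xi_{j+1},\tau_{j+1}\mathbf e_{j+1})$, so $T\sigma_j=\hat r_{j+1}$.

It follows that $\hat r_j=p_j(T)\hat r_0$, where $p_0=1$ and $p_{j+1}=X\sum_ic_i^jp_i$. Independence of the $\sigma_j$ forces $c_j^j\ne0$ for $j<k$. Hence $\deg p_j=j$ and $p_j(1)=1$, which gives the description of $\mathcal A_j$. ∎

**Definition 2.2.** *The run is* regular at $k$ *if $\sigma_0,\dots,\sigma_{k-1}$ are linearly independent, $\|B\|\le\frac14$ and $\nu_k\le\frac18$.*

For a regular run, (2.1) shows that $I-T$ is invertible. Since $\Pi(I-B)^{-1}=\Pi$ and $\Pi(I-N)\hat r_i=(G-I)u_i$, we obtain $u_i=-\Pi(I-T)^{-1}\hat r_i$ for $i\le k$. Inserting this into $u_{j+1}=\sum_ic_i^j(u_i+r_i)$ yields

$$u_{j+1}=-\Pi T(I-T)^{-1}\sigma_j\qquad(j\le k).\tag{2.3}$$

## 3. Convergence of Regular Runs

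Regularity allows $\|T-\hat G\|$ to be of constant size, far larger than the gap $\delta$. The convergence rate survives for two reasons: $N$ enters (2.1) multiplicatively, and it is small in Hilbert–Schmidt norm.

We use Carleman's inequality [7, Section XI.6]. For an operator $K$ of finite rank, let $\det_2(I-K)=e^{\operatorname{tr}K}\det(I-K)$. The product $\det_2(I-K)(I-K)^{-1}$ extends holomorphically to those $K$ for which $I-K$ is singular, and

$$\|\det\nolimits_2(I-K)\,(I-K)^{-1}\|\le\exp\big(\tfrac12+\tfrac12\|K\|_{HS}^2\big).\tag{3.1}$$

Put $\kappa(z)=\max\{3,\ |z-1|\,\|(z-G)^{-1}\|\}$.

**Lemma 3.1.** *Let the run be regular at $k$. There is a function $f$, holomorphic on $\{|z|>\frac14\}\setminus Sp(G)$, such that $f(1)=v_k/v_0$, $f(z)=O(z^{-k-1})$ at infinity, and*

$$|f(z)|\le4\kappa(z)\exp\big(2\nu_k^2\kappa(z)^2\big)\qquad\text{for }|z|\ge\tfrac12,\ z\notin Sp(G).$$

*Proof.* Let $T_0=\hat G+B$ and $Z(z)=(z-1)(z-T_0)^{-1}$. The factorization $z-T_0=(z-\hat G)(I-B/z)$ shows that $Z$ is holomorphic on the stated set. For $|z|\ge\frac12$ we have $|z-1|/|z|\le3$, so $\|Z(z)\|\le2\kappa(z)$. Define

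$$f(z)=\frac1{v_0v_k}\Big\langle\det\nolimits_2(I-ZN)\,(I-ZN)^{-1}(I-Z)\hat r_0,\ s_k\Big\rangle.$$

The bound on $|f|$ follows from (3.1), since $e^{1/2}(1+2\kappa)\le4\kappa$ for $\kappa\ge3$.

Every $y\in\mathcal A_k$ satisfies $\langle y,s_k\rangle=v_k^2$. As $Z(1)=0$, this gives $f(1)=v_k/v_0$.

From $I-T=(I+N)(I-T_0)$ and $N^2=0$ we get $z-T=(I+N)(z-T_0)(I-ZN)$. Thus, for large $|z|$,

$$(I-ZN)^{-1}(I-Z)=(z-T)^{-1}(I-T)=\sum_{j\ge0}z^{-j-1}(T^j-T^{j+1}).$$

By Proposition 2.1, $(T^j-T^{j+1})\hat r_0$ is orthogonal to $s_k$ for $j<k$. The determinant is bounded at infinity, so $f(z)=O(z^{-k-1})$. ∎

**Proposition 3.2.** *There is an absolute constant $C_0$ such that, under Assumption 1.2, every run that is regular at $k$ satisfies*

$$v_k\le C_0\,e^{-(k+1)\gamma/24}\,v_0.$$

*Proof.* We apply the Poisson–Jensen inequality to $f$ along a curve surrounding $W$. The curve stays close enough to $W$ to retain a fixed fraction of $\gamma$. It also stays far enough away for the harmonic-measure average of $\kappa^2$ to be bounded. The complete argument is in Appendix A. ∎

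## 4. Convergence of Damped Anderson Acceleration

It remains to prove regularity. Bounding each term of $\nu_k^2$ separately would give $\nu_k\lesssim\sqrt k\,\alpha/\delta$. We first remove the factor $\sqrt k$.

### 4.1. Nonlinear errors do not accumulate

The next lemma says that a Krylov space cannot contain many slow directions unless the residual is already small.

**Lemma 4.1.** *Let the run be regular at $k$, and let $\ell\ge\max\{1,\log\frac{5v_0}{3v_k}\}$. Then*

$$\big\|(I-T)^{-1}|_{\mathcal K_k}\big\|_{HS}\le8\sqrt\ell/\delta.$$

*Proof.* Put $S=I-B$, $D=I-\hat G$ and

$$X=S(I-T)S^{-1}=SD+SN.$$

We have $\|S\|\|S^{-1}\|\le\frac53$ and $X^{-1}=D^{-1}(I-N)S^{-1}$. Hence $\|X^{-1}\|\le\frac3{2\delta}$ and $NX^{-1}=NS^{-1}$.

*Coercivity of $SD$.* Let $\zeta=(y,w)$ and $A=I-G$. Then

$$2\langle y,Ay\rangle=\|y\|^2-\|Gy\|^2+\|Ay\|^2\ge\delta\|y\|^2+\|Ay\|^2.$$

The range of $B$ lies in the second component, so

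$$|\langle\zeta,BD\zeta\rangle|\le\tfrac14\|w\|\|D\zeta\|\le\tfrac14(\|Ay\|^2+\|w\|^2).$$

Therefore

$$\langle\zeta,SD\zeta\rangle=\langle y,Ay\rangle+\|w\|^2-\langle\zeta,BD\zeta\rangle\ge\tfrac\delta2\|\zeta\|^2.\tag{4.1}$$

*GMRES for $X$.* The Krylov spaces of $X$ started from $S\hat r_0$ are $\mathcal K_j'=S\mathcal K_j$. Let $s_j'$ be the point of least norm in $S\mathcal A_j$, and let $v_j'=\|s_j'\|$. Then $\frac34v_j\le v'_j\le\frac54v_j$.

Choose orthonormal $q_1,\dots,q_k$ such that $q_1,\dots,q_j$ span $X\mathcal K'_{j-1}$ for each $j$. The vectors $q_1,\dots,q_j,s_j'/v_j'$ then form an orthonormal basis of $\mathcal K_j'$. The projection of $q_j$ on $\mathcal K_{j-1}'$ thus has norm $t_j=|\langle q_j,s_{j-1}'\rangle|/v_{j-1}'$. Moreover $v_j'^2=(1-t_j^2)v_{j-1}'^2$, so

$$\sum_{j=1}^kt_j^2\le2\log(v_0'/v_k')\le2\ell.$$

*Summation.* The vector $\zeta_j=X^{-1}q_j$ lies in $\mathcal K'_{j-1}$. By (4.1),

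$$\tfrac\delta2\|\zeta_j\|^2\le\langle\zeta_j,\ q_j-SNS^{-1}q_j\rangle\le\|\zeta_j\|\big(t_j+\|SNS^{-1}q_j\|\big).$$

Since $\|SNS^{-1}\|_{HS}\le\frac5{24}$, we obtain $(\sum_j\|\zeta_j\|^2)^{1/2}\le\frac2\delta(\sqrt{2\ell}+\frac5{24})$. The remaining basis vector $s_k'/v_k'$ contributes at most $\frac3{2\delta}$. Undoing the similarity gives

$$\big\|(I-T)^{-1}|_{\mathcal K_k}\big\|_{HS}\le\frac5{3\delta}\Big(2\sqrt{2\ell}+\frac5{12}+\frac32\Big)\le\frac{8\sqrt\ell}\delta.\qquad∎$$

### 4.2. Convergence bounds

We can now prove the main result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1.1 and 1.2 hold, let $\varepsilon\in]0,1[$, and suppose that*

$$\alpha\le\frac{\delta}{400\sqrt{\log(e/\varepsilon)}}.$$

*Then, from any $x_0\neq x_*$, Algorithm 1.1 stops at an index $n\le\frac{24}\gamma\log\frac C\varepsilon$. Its output satisfies $\|r(x_e)\|\le2\varepsilon\|r(x_0)\|$.*

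*Proof.* Let $\ell=\log(e/\varepsilon)$ and $\nu=50\alpha\sqrt\ell/\delta\le\frac18$.

*Bound on $B$.* The vector $\phi_j=\sum_ia_i^j\hat r_i$ has norm one and is orthogonal to $\mathcal K_{j-1}$. The $\phi_j$ are therefore orthonormal, and

$$\frac{\sigma_j}{h_j}=\phi_j+\frac1{8(j+1)}\frac{s_j}{v_j},\qquad\sum_{j\ge0}\frac1{64(j+1)^2}<\frac1{36}.$$

It follows that, for every coefficient vector $\beta$,

$$\tfrac56\|\beta\|\le\Big\|\sum_j\beta_j\sigma_j/h_j\Big\|\le\tfrac76\|\beta\|.\tag{4.2}$$

So the $\sigma_j$ are independent. Since $B(\sigma_j/h_j)=(0,\mathbf e_{j+1}/5)$, we get $\|B\|\le\frac6{25}<\frac14$.

*Bound on $N$.* We show by induction that $\nu_k\le\nu$ at every index that the algorithm reaches. First, $\nu_0\le5\alpha\|u_0\|/\|r_0\|\le5\alpha/\delta$.

Suppose that $\nu_k\le\nu$ and that the algorithm does not stop at $k$. The run is then regular at $k$. Since $v_0\le1.02\|r_0\|$ and $v_k>\varepsilon\|r_0\|$, Lemma 4.1 applies with our $\ell$. Also,

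$$\|\Pi T\|\le\|\hat G-N\|+\|NB\|\le1.04.$$

Combining this with (2.3) and (4.2) gives

$$\sum_{j\le k}\frac{\|u_{j+1}\|^2}{h_j^2}\le\Big(1.04\cdot\frac76\cdot\frac{8\sqrt\ell}\delta\Big)^2\le\frac{95\,\ell}{\delta^2}.$$

Using $\|\xi_j\|\le\alpha\|u_j\|$, we conclude that

$$\nu_{k+1}^2\le25\alpha^2\,\frac{1+95\ell}{\delta^2}\le\nu^2.$$

*Conclusion.* The run is regular at every index reached. If the algorithm does not stop at $k$, Proposition 3.2 gives $\varepsilon<1.02\,C_0e^{-(k+1)\gamma/24}$. This proves the bound on $n$, with $C=1.02\,C_0$.

Finally, $(G-I)(x_e-x_*)=\Pi(I-N)s_n$ has norm at most $\frac98v_n$. Hence $\|r(x_e)\|\le(1+\frac\alpha\delta)\frac98v_n\le2v_n$. ∎

Taking $\varepsilon=\frac14$ removes the dependence of the threshold on the accuracy.

**Corollary 4.3.** *Let Assumptions 1.1 and 1.2 hold with $\alpha\le\delta/700$. From any initial point, the restarted method reduces the residual by a factor $\varepsilon$ within $O(\gamma^{-1}\log\frac2\varepsilon)$ evaluations. If $0\preceq G\preceq\rho I$, this is $O(\delta^{-1/2}\log\frac2\varepsilon)$. The implied constants are absolute.*

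For smooth maps, the same rate holds on a neighbourhood of polynomial size.

**Corollary 4.4.** *Let $F$ be $\rho$-Lipschitz with an $\eta$-Lipschitz derivative, and let $G=F'(x_*)$ satisfy Assumption 1.2. There is an absolute $c>0$ such that the evaluation bounds of Corollary 4.3 hold whenever $\eta\|r(x_0)\|\le c\,\delta^2\gamma$.*

*Proof.* Let $n=\lceil24\gamma^{-1}\log(4C)\rceil=O(1/\gamma)$. The proof of Theorem 4.2 uses the Lipschitz property of $\xi$ only through $\|\xi(x)-\xi(x_*)\|\le\alpha\|x-x_*\|$, at $x_0,\dots,x_n$ and $x_e$.

We have $\|\sigma_k\|\le\frac98h_k\le9(k+1)v_k$. Regularity at $k$ and (2.2) therefore give $\|u_{k+1}\|\le10(k+1)\|r_0\|/\delta$, before any bound on $\xi_{k+1}$ is needed. The induction thus stays in the ball of radius $10n\|r_0\|/\delta$ around $x_*$, which also contains $x_0$ and $x_e$.

On this ball, Taylor's formula gives the required inequality with $\alpha=5n\eta\|r_0\|/\delta$. This is at most $\delta/700$ when $c$ is small enough. Restarts preserve the hypothesis. ∎

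For example, let $F$ be a gradient step of size $1/L$ on an $L$-smooth, $\mu$-strongly convex function $\Phi$ with $\eta$-Lipschitz Hessian. If $\frac\eta{L^2}\|\nabla\Phi(x_0)\|\le c(\mu/L)^{5/2}$ for a small absolute $c$, then $O(\sqrt{L/\mu}\log\frac2\varepsilon)$ gradients suffice. Neither $\mu$ nor $\eta$ needs to be known.

Clustered spectra and highly nonnormal operators are covered by a pseudospectral bound, which does not use Assumption 1.2.

**Corollary 4.5.** *Let Assumption 1.1 hold, and let $\nu\in]0,\frac18]$ satisfy $\nu\ge50\frac\alpha\delta\sqrt{\log(e/\varepsilon)}$. Set*

$$\Omega=\{|z|\le\tfrac12\}\cup Sp(G)\cup\{z:\ \nu\,|z-1|\,\|(z-G)^{-1}\|\ge1\}.$$

*Then Algorithm 1.1 stops at an index $n\le g_\Omega(1)^{-1}\log\frac{31}{\nu\varepsilon}$, with $\|r(x_e)\|\le2\varepsilon\|r(x_0)\|$.*

*Proof.* The set $\Omega$ is compact and does not meet $[1,\infty[$. The proof of Theorem 4.2 gives $\nu_k\le\nu$ and the bound on $r(x_e)$. By Lemma 3.1, $|f|\le4e^2/\nu$ outside $\Omega$. The maximum principle for $\log|f|+(k+1)g_\Omega$ yields $v_k\le4e^2\nu^{-1}e^{-(k+1)g_\Omega(1)}v_0$, and the bound on $n$ follows. ∎

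### 4.3. Least-squares weights

The linear model also applies to classical full-memory AA with the diagonal scaling of [11].

**Proposition 4.6.** *Let Assumptions 1.1 and 1.2 hold. Run (1.1) with $c^j=\bar c^j$ and $\tau_j=\frac{\sqrt\delta}8\|r_j\|$, stopping if $r_j=0$. For every $k\ge1$ with $\alpha\sqrt{k+1}\le\delta^2/64$,*

$$\|r_k\|\le2C_0\,e^{-k\gamma/24}\|r_0\|.$$

*Proof.* See Appendix B. ∎

## 5. Optimality

A *span method* chooses each query, and its output, in the affine hull of $x_0$ and the values of $F$ obtained so far. All methods in this paper and in [2] are of this kind. The following lower bounds use the classical reduction to polynomials (see, e.g., [14]).

**Proposition 5.1.** *In each case below, there are $\mathcal H$, $x_0$ and an $F$ satisfying Assumption 1.1 such that the stated bound holds for the output $x$ of every span method after $k$ evaluations.*

*(i) For any $W$ as in Assumption 1.2, with $\alpha=0$ and $G$ satisfying that assumption,*

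$$\|r(x)\|\ge e^{-k\gamma}\|r(x_0)\|.$$

*(ii) For any $\alpha\in]0,\rho/2]$, with $0\preceq G\preceq\rho I$,*

$$\|r(x)\|\ge\exp\Big(-\frac{3k\delta}{\sqrt{\alpha+\delta}}\Big)\|r(x_0)\|.$$

*Proof.* Let $\Sigma\subset\{|z|\le\rho\}$ be a continuum symmetric about the real axis, and let $\omega$ be the harmonic measure of its exterior at $1$. View $L^2(\omega;\mathbb C)$ as a real Hilbert space, and take $F(x)=zx+1$ and $x_0=0$.

After $k$ evaluations, the residual is a polynomial $p$ of degree at most $k$ with $p(1)=1$. The function $\log|p|-kg_\Sigma$ is subharmonic in the exterior of $\Sigma$, including at infinity. Jensen's inequality then gives

$$\|p\|_{L^2(\omega)}\ge\exp\int\log|p|\,d\omega\ge e^{-kg_\Sigma(1)}.$$

For (i), take $\Sigma=W$ and let $G$ be multiplication by $z$, which is normal.

For (ii), put $c=\rho-\alpha$ and $\Sigma=[0,\rho]\cup\{|z-c|\le\alpha\}$. Let $G$ be multiplication by $\operatorname{Re}z$, so that $F-G$ is $\alpha$-Lipschitz. The map $z\mapsto z-c+\alpha^2/(z-c)$ sends the exterior of $\Sigma$ conformally onto the exterior of a real interval. This interval has right endpoint $2\alpha$ and length $\rho^2/c\ge\frac12$. The point $1$ is sent to $2\alpha+\delta^2/(\alpha+\delta)$. Hence $\cosh g_\Sigma(1)\le1+4\delta^2/(\alpha+\delta)$, which gives $g_\Sigma(1)\le3\delta/\sqrt{\alpha+\delta}$. ∎

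By (i), the rate in Corollary 4.3 is optimal up to a constant for every $W$. By (ii), no span method keeps the $\delta^{-1/2}$ complexity when $\alpha/\delta\to\infty$. Above the threshold, the bound (ii) is attained as well, provided $\alpha$ and $\delta$ are known.

**Theorem 5.2.** *Let $0\le\alpha\le\rho/2$ and $0<\varepsilon\le\delta$. Consider the maps satisfying Assumption 1.1 with $0\preceq G\preceq\rho I$. The optimal worst-case number of evaluations with which a span method reduces the residual by a factor $\varepsilon$ is*

$$\Theta\Big(\frac{\sqrt{\alpha+\delta}}{\delta}\log\frac1\varepsilon\Big),$$

*with absolute implied constants.*

*Proof.* The lower bound is Proposition 5.1. For the upper bound, we use Algorithm 1.1 inside the hybrid proximal extragradient iteration of Solodov and Svaiter [20], with warm starts.

Let $\theta=\max\{\delta,700\alpha\}$. If $\theta>\frac12$, fixed point iterations already achieve the bound. Otherwise, each map $F_y=\theta y+(1-\theta)F$ satisfies the hypotheses of Corollary 4.3 with $\theta$ in place of $\delta$. Two runs of Algorithm 1.1 with tolerance $\frac14$ therefore divide its residual by $4$, using $O(\theta^{-1/2})$ evaluations.

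Start from $x^0=y^0=x_0$. Set $y^{i+1}=y^i+\frac{1-\theta}\theta r(x^i)$, and obtain $x^{i+1}$ by two such runs on $F_{y^{i+1}}$, started at $x^i$. Write $a_i=\|x^i-y^i\|$ and $b_i=\|y^{i+1}-x^i\|$. We have

$$F_{y^i}(x^i)-x^i=\theta(y^{i+1}-x^i),\qquad F_{y^{i+1}}(x^i)-x^i=\theta(2y^{i+1}-x^i-y^i).$$

Hence $b_{i+1}\le\frac14(a_i+2b_i)$, and so $2b_{i+1}^2\le\frac38a_i^2+\frac34b_i^2$. Next, $\langle r(x),x-x_*\rangle\le-\delta\|x-x_*\|^2$ gives

$$\begin{aligned}\|y^{i+1}-x_*\|^2-\|y^i-x_*\|^2&=2\langle y^{i+1}-y^i,x^i-x_*\rangle+b_i^2-a_i^2\\&\le-\tfrac\delta\theta\|x^i-x_*\|^2+b_i^2-a_i^2.\end{aligned}$$

Let $E_i=\|y^i-x_*\|^2+2b_i^2$. Using $\|y^i-x_*\|^2\le2a_i^2+2\|x^i-x_*\|^2$ and $\delta\le\theta$, we obtain

$$E_{i+1}\le\|y^i-x_*\|^2-\tfrac\delta\theta\|x^i-x_*\|^2-\tfrac58a_i^2+\tfrac74b_i^2\le\big(1-\tfrac\delta{8\theta}\big)E_i.$$

Finally, $E_0\le3\|r(x_0)\|^2/\delta^2$ and $\|r(y^i)\|\le2\sqrt{E_i}$. Thus $O(\frac\theta\delta\log\frac1{\delta\varepsilon})$ outer iterations suffice, each costing $O(\theta^{-1/2})$ evaluations. ∎

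## Conclusion

A parameter-free Anderson method retains the optimal linear rate, up to an absolute constant in the exponent, for nonlinearities as large as a fixed fraction of $1-\rho$. Symmetry is not needed, and the order of this threshold cannot be improved.

The constants produced by our proofs are large, $C_0$ in particular, and we make no claim about practical performance. The method stores $O(1/\gamma)$ vectors. The argument relies on quadratic damping and on keeping all iterates between restarts, so it covers neither hard $\ell_1$ constraints nor sliding windows. The sharp threshold for least-squares weights remains open.

## Appendix A. Proof of Proposition 3.2

We use standard properties of Green functions [17]. Let $\mathbb H=\{\operatorname{Re}m>0\}$, with the hyperbolic metric $|dm|/\operatorname{Re}m$.

**Step 1: adding a disc.** Put $\Sigma=W\cup\{|z|\le\frac12\}$ and $g=g_\Sigma(1)$. On the disc, $g_W\le g_{[0,1/2]}\le\operatorname{arccosh}3<3\log2$. The subharmonic function $\frac14(g_W(z)+3\log|z|)$ is therefore nonpositive on $\Sigma$. It equals $\log|z|+O(1)$ at infinity, so it is at most $g_\Sigma$. Together with the inclusion of the disc in $\Sigma$, this gives

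$$\gamma/4\le g\le\log2.$$

**Step 2: controlling $\kappa$ by hyperbolic distance.** Let $\mathcal D$ be the image under $z\mapsto1/z$ of the component of $\infty$ in $(\mathbb C\cup\{\infty\})\setminus\Sigma$. This domain is bounded, simply connected and symmetric, and it contains the closed unit disc. Define

$$d(\zeta)=\operatorname{dist}(\zeta,\partial\mathcal D),\qquad\chi(\zeta)=1+|\zeta-1|/d(\zeta).$$

Let $z=1/\zeta$ with $\zeta\in\mathcal D\setminus\{0\}$, and let $\lambda$ be a point of $\Sigma$ nearest to $z$. Then $|\lambda|\ge\frac12$ and $1/\lambda\notin\mathcal D$. By Assumption 1.2,

$$|z-1|\,\|(z-G)^{-1}\|\le\frac{|z-1|}{|z-\lambda|}=\frac{|1-\zeta|}{|\lambda|\,|1/\lambda-\zeta|}\le2\chi(\zeta).$$

Hence $\kappa(1/\zeta)\le3\chi(\zeta)$.

The local Lipschitz constant of $\log\chi$ is at most $1/d$. By Koebe's one-quarter theorem, the hyperbolic density of $\mathcal D$ is at least $1/(2d)$. So $\log\chi$ is $2$-Lipschitz in the hyperbolic metric. Since $\chi\le2$ on $[0,1]$,

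$$\kappa(1/\zeta)\le6\exp\big(2\operatorname{dist}_{hyp}(\zeta,[0,1])\big).\tag{A.1}$$

Let $\Psi:\mathbb H\to\mathcal D$ be the conformal map with $\Psi(1)=1$ and $\Psi'(1)<0$. By symmetry, it maps the positive axis decreasingly onto $\mathcal D\cap\mathbb R$. Thus $\Psi(R)=0$ for some $R>1$, and $\Psi([1,R])=[0,1]$. Conformal invariance gives $g=\log\frac{R+1}{R-1}$. By Step 1, $R\ge3$, and hence $g\le3/R$.

**Step 3: choosing the curve.** Consider the self-maps of $\mathbb H$

$$\varphi(w)=\frac12\Big(w+\Big(\frac{1+w}2\Big)^{4/5}\Big),\qquad\mu(m)=\frac{2Rm}{2R-1+m},$$

and put $\psi=\Psi\circ\mu\circ\varphi$. The map $\psi$ extends continuously to $\overline{\mathbb H}\cup\{\infty\}$ with values in $\mathcal D$, and $\psi(1)=1$. We have $\mu(2R-1)=R$, and $\varphi(w)\ge w/2$ for real $w\ge1$. Hence $\psi(w_0)=0$ for some $w_0\in]1,4R]$.

For real $t$, put $s=|1+it|$ and $m=\varphi(it)$. Then

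$$|m|\le s,\qquad\operatorname{Re}m\ge\tfrac12\cos\big(\tfrac{2\pi}5\big)\big(\tfrac s2\big)^{4/5}\ge s^{4/5}/12,$$

so that

$$\cosh\operatorname{dist}_{hyp}(m,s)=\frac{|m|^2+s^2}{2s\operatorname{Re}m}\le12s^{1/5}.$$

By the Schwarz–Pick lemma, $\mu$ does not increase hyperbolic distances. The point $\mu(s)\in[1,2R]$ is within distance $\log2$ of $[1,R]$. Therefore $\psi(it)$ is within distance $\log(48s^{1/5})$ of $[0,1]$, and (A.1) gives

$$\kappa(1/\psi(it))\le6\cdot48^2\,(1+t^2)^{1/5}.\tag{A.2}$$

**Step 4: conclusion.** Take $f$ from Lemma 3.1 and set $\tilde f(w)=f(1/\psi(w))$. This function is holomorphic on $\mathbb H$, and it is bounded and continuous up to the boundary. It has a zero of order at least $k+1$ at $w_0$, and $\tilde f(1)=v_k/v_0$. The Poisson–Jensen inequality gives

$$\log\frac{v_k}{v_0}\le-(k+1)\log\frac{w_0+1}{w_0-1}+\int_{\mathbb R}\log|\tilde f(it)|\,\frac{dt}{\pi(1+t^2)}.$$

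By Lemma 3.1, (A.2) and $\nu_k\le\frac18$, the quantity $\log|\tilde f(it)|$ is at most an absolute multiple of $(1+t^2)^{2/5}$. The integral is therefore bounded above by an absolute constant $\log C_0$. Finally,

$$\log\frac{w_0+1}{w_0-1}\ge\frac2{w_0}\ge\frac1{2R}\ge\frac g6\ge\frac\gamma{24}.\qquad∎$$

## Appendix B. Proof of Proposition 4.6

Put $t=\delta/64$ and $q=1-\delta/2$. Here $\sigma_j=s_j$ and $\tau_j^2=t\|r_j\|^2$. Since $\|\xi_j\|\le\alpha\|r_j\|/\delta$, the hypothesis gives $\nu_k^2\le t$. In particular, $\|\xi_j\|\le t\|r_j\|$ for $j\le k$.

For $j<k$, (2.2) yields $(1-t)\|r_{j+1}\|\le(\rho^2+t)^{1/2}v_j$. From $q^2-\rho^2\ge16t$ we get

$$(1+t)(\rho^2+t)\le(1+t)(1-15t)q^2\le(1-t)^2q^2.$$

Hence

$$v_{j+1}\le\|\hat r_{j+1}\|=\sqrt{1+t}\,\|r_{j+1}\|\le qv_j.\tag{B.1}$$

For $i\le j$ we have $\langle s_i,s_j\rangle=v_j^2$. The vectors $\Delta_j=s_j-s_{j+1}$ for $j\le k-2$, together with $\Delta_{k-1}=s_{k-1}$, are therefore pairwise orthogonal. By (B.1), $\|\Delta_j\|^2\ge(1-q^2)v_j^2$.

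Given $\beta\in\mathbb R^k$, define $p_j=v_j\sum_{i\le j}\beta_i/v_i$. Then $\beta_0=p_0$ and $\beta_j=p_j-(v_j/v_{j-1})p_{j-1}$, so $\|\beta\|\le(1+q)\|p\|$. Consequently,

$$\Big\|\sum_{j<k}\beta_j\frac{s_j}{v_j}\Big\|^2=\Big\|\sum_{j<k}p_j\frac{\Delta_j}{v_j}\Big\|^2\ge\frac{1-q}{1+q}\|\beta\|^2\ge\frac\delta4\|\beta\|^2.$$

Thus $s_0,\dots,s_{k-1}$ are independent. Since $\tau_{j+1}^2\le tv_j^2$, we also get $\|B\|^2\le4t/\delta=\frac1{16}$. The run is therefore regular at $k$, and hence at $k-1$. By (B.1) and Proposition 3.2,

$$\|r_k\|\le v_{k-1}\le C_0e^{-k\gamma/24}v_0\le2C_0e^{-k\gamma/24}\|r_0\|.\qquad∎$$
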